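# SHARPNESS OF THE EXPONENT 4/3 IN THE CONTROL OF THE TWO-DIMENSIONAL NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a smooth bounded planar domain, the solution of the instationary Navier-Stokes equations is bounded in terms of the $L^{4/3}$-norm of a distributed control. We show that for $q<4/3$ the $L^q$-norm does not even bound one Stokes coefficient of the final state. In the absence of control constraints, finitely many of these coefficients can be given arbitrary values by a change of the control that is arbitrarily small in $L^q$. The transition occurs within the scale $L^{4/3}(\log L)^{-\beta}$: an estimate of the state in $L^3$ holds for $\beta<1/3$ and fails for large $\beta$. The proof rests on a neutral system of $6N$ point vortices that expands by a factor exponential in $N$.

**Key words.** Optimal control, Navier-Stokes equations, a priori estimates, controllability, point vortices, inverse cascade

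**AMS subject classifications.** Primary 35Q30, Secondary 49K20, 76B47, 93B05

## 1. Introduction.

In this paper, we ask how weak a norm of the control can be if it is still to give information on the state of the two-dimensional Navier-Stokes system. The question arises from the second-order analysis of Tröltzsch and Wachsmuth [18]. They measure coercivity and quadratic growth in the space-time norm of $L^q$, and their interpolation argument works for all $q\in[1,2]$. Their restriction $q\ge 4/3$, Assumption (A3), comes from the state estimates in [18, Lemma 4.4].

Scaling shows that the energy of the state cannot be estimated if $q<4/3$. It says nothing about weaker quantities, since a concentrated flow of bounded energy is dissipated before it reaches the large scales. For the Stokes system, each Fourier coefficient of the final state is bounded even by the $L^1$-norm of the control. One might therefore expect the range of $q$ to widen once the state is observed in a weaker sense.

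We prove that it does not. Let the domain be smooth and bounded, and let $1\le q<4/3$. Then every $L^q$-neighborhood of every square integrable control contains controls that give prescribed values to finitely many Stokes coefficients of the final state. The perturbation $h$ can be localized in any open set. It can even be made small in the sense of $\int |h|^{4/3}\log^{-\beta}(e+|h|)$, provided that $\beta$ exceeds an absolute constant (Theorem 6.2). For $\beta<1/3$, in contrast, this integral does control the state (Theorem 3.2).

As a consequence, unconstrained tracking of these coefficients with an $L^q$ control cost, $q<4/3$, has no $L^q$-local solution unless the uncontrolled flow already meets the target. Our final states have large energy, and we do not claim approximate controllability in $L^2$.

To make a force small in all these spaces, we inject energy at a tiny scale and let the flow carry it to scale one. The number of dyadic scales crossed is a *power* of the Reynolds number. The closest rigorous result on inverse transfer by viscous vortices seems to be that of Nguyen [15], where this number is logarithmic in the Reynolds number. Expanding vortex configurations for the Euler equations were constructed by Zbarsky [20] and by Dávila, del Pino, Musso and Parmeshwar [9]. They have nonzero total circulation, so a localized force cannot create them.

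A neutral system of point vortices cannot expand self-similarly, because its Hamiltonian would change. We avoid this obstruction by using four rings of $N$ vortices. Their shape stores an energy of order $N^2$, while doubling their size requires only an energy of order $N$. A small dipole, scattered from ring to ring, releases the stored energy.

Forces of low spatial regularity were treated by Casas and Kunisch [5, 6] under integrability assumptions in time. Controllability in finite-dimensional projections goes back to Agrachev and Sarychev [1], whose controls are not small. Shnirelman [16] steered parallel flows of an ideal fluid by small forces. Among the supercritical phenomena, we mention norm inflation in three dimensions [7, 13], non-uniqueness for particular singular forces [14], and non-uniqueness outside the Leray-Hopf class [8, 12]. All states below are the usual unique weak solutions. We know of no earlier result that decides our question for $1<q<4/3$.

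Several of our tools are borrowed. The three-vortex problem is classical, see Aref [2]. Chains of close encounters are shadowed in the manner of Bolotin and MacKay [4], and a body shuttling between subsystems is familiar from celestial mechanics [19]. The viscous vortex profiles are those of Gallay [10]; we repeat their construction to follow the dependence on $N$. The logarithmic gain in Section 3 is in the spirit of Barker and Prange [3].

## 2. The control problem.

**2.1. The state equation.** Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary, and $Q=\Omega\times(0,T)$. We consider

$$
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u,\quad \operatorname{div}y=0\ \text{ in }Q,\qquad y|_{\partial\Omega}=0,\quad y(0)=y_0. \tag{2.1}
$$

By rescaling $y$, $u$ and $t$, we may assume $\nu=1$. We abbreviate $\mathcal N(y)=y_t-\Delta y+(y\cdot\nabla)y$. The symbols $|\cdot|_q$ and $\|\cdot\|_q$ denote $L^q$-norms in space and in space-time, and $H$, $V$ are the usual solenoidal spaces.

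Fix $y_0\in H$. Every $u\in L^2(Q)^2$ has a unique weak solution $y_u$, and by [18, Corollary 4.1 and Lemma 4.4]

$$
\|y_u\|_{C([0,T];H)}+\|y_u\|_{L^2(0,T;V)}+\|y_u\|_4\le c\,(|y_0|_2+\|u\|_{4/3}). \tag{2.2}
$$

Throughout, $\bar u\in L^2(Q)^2$ is an arbitrary reference control with state $\bar y$. For $\beta\ge0$ we put

$$
I_\beta(h)=\int_Q\frac{|h|^{4/3}}{\log^\beta(e+|h|)}\,dx\,dt .
$$

If $q<4/3$ and $\eta>0$, then $s^q\le\eta+c_\eta s^{4/3}\log^{-\beta}(e+s)$ for all $s\geq 0$. Hence

$$
I_\beta(h_k)\to0\quad\Longrightarrow\quad\|h_k\|_q\to0\quad\text{for all }1\le q<4/3. \tag{2.3}
$$

**2.2. The objective.** Let $e_1,\dots,e_m$ be orthonormal eigenfunctions of the Stokes operator $A$, with eigenvalues $\lambda_i$, and set $\Pi y=((y,e_i))_{i=1}^m$. Given $y_d\in\mathbb R^m$ and $\gamma>0$, we minimize

$$
J_q(u)=\frac12|\Pi y_u(T)-y_d|^2+\frac\gamma2\|u\|_q^2,\qquad u\in L^2(Q)^2 .
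$$

## 3. Estimates of the state.

Let $z=y_{\bar u+h}-\bar y$. Testing the equation of $z$ with the smooth fields $e_i$, and moving all derivatives to $e_i$, gives

$$
|\Pi z(T)|\le c\,(\|h\|_1+\|z\|_2+\|z\|_2^2), \tag{3.1}
$$

where $c$ does not depend on $h$.

**Lemma 3.1.** *The states $y_1,y_2$ of $u_1,u_2\in L^2(Q)^2$ satisfy*

$$
\|y_1-y_2\|_3\le c\exp\big(c\|y_1\|_4^4+c\|y_2\|_4^4\big)\,\|u_1-u_2\|_{6/5}.
$$

*Proof.* Let $\mathbb P$ be the Leray projection. The $L^p$-$L^r$ estimates of the Stokes semigroup, see [11], include

$$
|e^{-tA}\mathbb Pf|_3\le ct^{-1/2}|f|_{6/5},\qquad |e^{-tA}\mathbb P\operatorname{div}F|_3\le ct^{-3/4}|F|_{12/7}.
$$

Put $z=y_1-y_2$, $h=u_1-u_2$, $g=|y_1|+|y_2|$ and $Q_t=\Omega\times(0,t)$. Duhamel's formula and the Hardy-Littlewood-Sobolev inequality in time yield

$$
\|z\|_{L^3(Q_t)}\le c_0\|h\|_{6/5}+c_0\|gz\|_{L^{12/7}(Q_t)}.
$$

Divide $(0,T)$ into $n\le1+c\|g\|_4^4$ intervals $(t_{k-1},t_k)$ on which $c_0g$ has $L^4$-norm at most $1/2$. By Hölder's inequality, $Z_k=\|z\|_{L^3(Q_{t_k})}$ satisfies $Z_k\le c_0\|h\|_{6/5}+\frac12\sum_{l\le k}Z_l$. Thus $Z_n\le2^nc_0\|h\|_{6/5}$. ∎

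**Theorem 3.2.** *Let $0\le\beta<1/3$ and $\rho>0$. There is a constant $c$ such that*

$$
\|y_{\bar u+h}-\bar y\|_3+|\Pi y_{\bar u+h}(T)-\Pi\bar y(T)|\le c\,I_\beta(h)^{3/4}
$$

*for all $h\in L^2(Q)^2$ with $I_\beta(h)\le\rho$.*

*Proof.* For $k\ge0$, let $h_k$ equal $h$ where $|h|\le\exp(2^k)$ and vanish elsewhere. Put $h_{-1}=0$ and $I=I_\beta(h)$. Then $\|h_k\|_{4/3}^{4/3}\le c2^{k\beta}I$. Consequently, $\|h_0\|_{6/5}\le cI^{3/4}$ and

$$
\|h_k-h_{k-1}\|_{6/5}^{6/5}\le c\exp(-2^k/15)\,2^{k\beta}I\qquad(k\ge1).
$$

By (2.2), the Lipschitz constant of Lemma 3.1 for the pair $\bar u+h_k$, $\bar u+h_{k-1}$ is at most $c\exp(c2^{3k\beta})$. Since $3\beta<1$, the resulting estimates can be summed over $k$. As $h_k\to h$ in $L^2$, this gives the bound in $L^3$. We also have $\|h\|_1\le cI^{3/4}$, so (3.1) completes the proof. ∎

## 4. An expanding system of point vortices.

In this section, the plane is $\mathbb C$ and a bar denotes conjugation. The integer $N$ is large, and all constants, including those in $O(\cdot)$ and $\asymp$, are independent of $N$. Point vortices with signs $\sigma_a=\pm1$ move according to

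$$
\dot z_a=i\sum_{a'\ne a}\frac{\sigma_{a'}}{\bar z_a-\bar z_{a'}}. \tag{4.1}
$$

The Hamiltonian $\mathcal H=\sum_{a<a'}\sigma_a\sigma_{a'}\log|z_a-z_{a'}|$ is conserved.

A configuration of $6N$ vortices is called *symmetric* if it is generated from six representatives $z_1,z_2,z_3,z_4,z_+,z_-$ by the rotations through multiples of $2\pi/N$. This property is preserved by (4.1). The first four orbits are the *rings*. They have increasing radii and the signs $+,-,-,+$. The annulus between rings $j$ and $j+1$ is *gap $j$*.

The pair $z_\pm$ has the signs $\pm$ and is called the *dipole*. We write $p=z_--z_+$. An isolated dipole moves in the direction of $ip$ with speed $1/|p|$.

**4.1. Scattering of the dipole.** Consider first the dipole and a single positive vortex $z_j$, and write

$$
z_j=\zeta_j+p,\qquad z_+=\zeta_j+x,\qquad z_-=\zeta_j+x+p. \tag{4.2}
$$

Then $\zeta_j$ is constant, and

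$$
\dot x=F_1(x,p):=\frac i{\bar p}+\frac i{\bar x-\bar p},\qquad \dot p=F_2(x,p):=\frac{-i\bar p}{\bar x(\bar x-\bar p)}. \tag{4.3}
$$

**Lemma 4.1.** *For $b>1/2$, system (4.3) has a global solution $(X,P)(\tau;b)$ with $\bar XP=b$ at $\tau=0$ and*

$$
iP\to1\quad(\tau\to-\infty),\qquad iP\to e^{i\Theta(b)}\quad(\tau\to+\infty).
$$

*The solution and $\Theta$ depend smoothly on $b$. There is a compact interval $\mathcal B$ on which $\Theta'<0$ and such that $\Theta(\mathcal B)$ has length $4\pi$.*

*Uniformly on $\mathcal B$, we have $|P|\asymp1$ and $|X|\asymp|X-P|\asymp1+|\tau|$. As $\tau\to\pm\infty$, both $iP$ and $X/\tau$ differ from the above limits by $O(1/|\tau|)$, also after differentiation with respect to $b$.*

*Proof.* The quantity $|X||P|/|X-P|$ is conserved. We choose initial values for which it equals one, $\bar XP=b$, and $|X|>|P|$. They are unique up to rotation. Put $S=|X|^2|P|^2=|X-P|^2$ and $D=|X|^2-|P|^2$. From (4.3) we find $(\bar XP)'=-iD/S$. Hence $\bar XP=b+iB$, where

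$$
B'=-D/S,\qquad S=b^2+B^2,\qquad |X|^2+|P|^2=S+2b,\qquad D^2=(S+2b-2)^2+8b-4 .
$$

In particular, $D$ stays positive. Since $S/D=1+O(B^{-2})$ for large $|B|$, and this may be differentiated in $b$, both $B+\tau$ and $\partial_bB$ are bounded. Moreover,

$$
(\arg P)'=\frac{1+b-b|P|^{-2}}S,\qquad |P|^{-2}=\frac{S+2b+D}{2S},\qquad X=\frac{b-iB}{\bar P}.
$$

These formulas give the asymptotic statements, after a suitable rotation. They also give

$$
\Theta(b)=\int_{\mathbb R}\frac{1+b/2-b^2/S}{D}\,dB-\frac\pi2 .
$$

At $b=1/2$, the denominator vanishes only for $B=\pm\sqrt3/2$, where the numerator equals one. Near these points we use $v=S+2b-2$ as the variable of integration. Up to a function that is smooth at $b=1/2$, we obtain

$$
\Theta(b)=\int g(v,b)\,(v^2+8b-4)^{-1/2}\,dv,
$$

with $g$ smooth, compactly supported, and $g(0,1/2)>0$. Therefore $(8b-4)\Theta'(b)\to-8g(0,1/2)$ as $b\downarrow1/2$. Thus $\Theta'<0$ near $1/2$ and $\Theta$ is unbounded there, which provides $\mathcal B$. ∎

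**4.2. Steering the dipole.**

**Definition 4.2** (Encounter). *Let $\sigma_j=1$. An encounter with ring $j$, with data $(\zeta,\delta,\phi,b)\in\mathbb C^4\times(0,\infty)\times\mathbb R\times\mathcal B$, is the symmetric configuration given by $z_k=\zeta_k$ for $k\ne j$ and by (4.2) with*

$$
(x,p)=\delta e^{i\phi}(X,P)(0;b).
$$

*If $\sigma_j=-1$, this triple is reflected in the line $\zeta_j+e^{i\phi}\mathbb R$ and its signs are reversed.*

Reflection combined with reversal of the signs preserves (4.1). In both cases, the incoming and outgoing directions for the isolated triple are therefore

$$
\phi_-=\phi,\qquad\phi_+=\phi+\sigma_j\Theta(b).
$$

In this subsection we assume the following.

**(A)** *The radii $|\zeta_k|$ and the widths of the gaps are $\asymp1$, and $\delta\asymp N^{-8}$.*

A segment starting at $\zeta_j$ is called *transversal* if it lies in a gap, $|z|$ changes along it at a rate of at least $1/2$, and both its length and its distance from the opposite circle of the gap are $\asymp1$.

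**Lemma 4.3.** *Let the segment from $\zeta_j$ to $\zeta_j+se^{i\phi_\pm}$ be transversal, where $\pm$ is the sign of $s$. Then the solution of (4.1) that starts from the encounter at time $0$ exists up to time $\delta s$. At that time,*

$$
\big((z_k)_{k=1}^4,\ z_+,\ \log(ip)\big)=\big(\zeta,\ \zeta_j+se^{i\phi_\pm},\ \log\delta+i\phi_\pm\big)+O(N^{-3}), \tag{4.4}
$$

*where the error is estimated in $C^1$ with respect to $(\zeta,\log\delta,\phi,b,s)$. In between, the $z_k$ stay within $O(N^{-3})$ of $\zeta_k$, the dipole stays within $O(N^{-3})$ of the segment, and all mutual distances are at least $cN^{-8}$.*

*Proof.* We treat $\sigma_j=1$ and $s>0$; the other cases are the same. We keep the coordinates (4.2) and $\zeta_k=z_k$ for $k\neq j$, now depending on time, and put $(x,p)=\delta(X,P)$ and $t=\delta^2\tau$. Let $U$ be the velocity induced by the $6N-3$ vortices outside the triple. Then

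$$
X'=F_1(X,P)+\delta E_1,\qquad P'=F_2(X,P)+\delta^2E_2,\qquad\zeta'=\delta^2E_3. \tag{4.5}
$$

Here $E_1=U(z_-)-U(z_j)$ and $E_2=(U(z_++\delta P)-U(z_+))/\delta$. The components of $E_3$ are $U(z_j)+U(z_+)-U(z_-)$ and the velocities of the $z_k$, $k\ne j$.

We write the integrated form of (4.5) as

$$
Y=\mathcal T_0(Y)+\mathcal T_1(Y),\qquad Y=\big(X/(1+\tau),\,P,\,\zeta\big),
$$

in the space of continuous functions on $[0,s/\delta]$, where $\mathcal T_1$ contains the $E_l$. Let $Y_0$ be the fixed point of $\mathcal T_0$ given by Lemma 4.1. We work in a ball about $Y_0$ whose radius is small but independent of $N$.

In this ball, the dipole is either within $O(\delta)$ of $z_j$ or in a narrow cone about the segment. In the second case, let $d$ be its distance from $z_j$. Its distance from the other vortices of ring $j$ is at least $cd$ by transversality, and also at least $c/N-d$. It follows that all distances entering the $E_l$ are at least $c/N$. The $E_l$ are sums of $O(N)$ terms, and $\delta(1+\tau)\le C$. Hence they are $O(N^5)$, together with their first derivatives with respect to $Y$ and $\log\delta$. Thus $\mathcal T_1=O(\delta N^5)=O(N^{-3})$ in $C^1$.

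As functions of $Y$, and with two derivatives,

$$
F_1-i/\bar P=O((1+\tau)^{-1}),\qquad F_2=O((1+\tau)^{-2}).
$$

So $\mathcal T_0$ is bounded in $C^2$. Suppose that $(\mathrm{Id}-\mathcal T_0'(Y_0))\eta$ has norm at most one, and put $M(\tau)=\sup_{[0,\tau]}(|\eta_1|+|\eta_2|)$. Then $|\eta_3|\le1$ and

$$
|\eta_2(\tau)|\le1+C\int_0^\tau\frac{M(\tau')\,d\tau'}{(1+\tau')^2},\qquad
|\eta_1(\tau)|\le1+C\sup_{[0,\tau]}|\eta_2|+C\int_0^\tau\frac{M(\tau')\,d\tau'}{(1+\tau')^2}.
$$

By Gronwall's lemma, $\mathrm{Id}-\mathcal T_0'(Y_0)$ has a uniformly bounded inverse. The implicit function theorem gives a solution with $Y-Y_0=O(N^{-3})$, in $C^1$ with respect to the data at fixed $\tau$.

Finally, we set $\tau=s/\delta$, so that $x=sX/\tau$, and apply Lemma 4.1. Differentiating this substitution produces the terms $\tau\zeta'$, $\tau P'$ and $X'-X/\tau$. All three are $O(N^{-3})$ by (4.5) and Lemma 4.1. This proves (4.4). The remaining statements follow from the estimate of $Y-Y_0$. ∎

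A *family* of encounters is a $C^1$ curve $\mathcal B\ni b\mapsto(\zeta,\log\delta,\phi)(b)$ whose derivative has norm at most $N^{-2}$.

**Lemma 4.4.** *Let a family of encounters with ring $j$ satisfy (A). Let $j'$ be an adjacent ring, let $r$ be the smaller of the two radii, and choose a sign. Then there is a family of encounters with ring $j'$, each member of which is reached from a member of the given family after a time $\asymp N^{-8}$.*

*The motion consists of two pieces as in Lemma 4.3. Up to $O(N^{-2})$, the dipole follows a chord across the gap, and the pieces meet at its midpoint. The line of the chord has signed distance $\pm r/2+O(1/N)$ from the origin, with the chosen sign.*

*Proof.* Let $(\zeta^0,\delta^0,\phi^0)$ belong to one member of the family. There is a chord from $\zeta_j^0$ across the gap with signed distance $\pm r/2$. Along it, $|z|$ changes at a rate of at least $\sqrt3/2$. We move its endpoint by $O(1/N)$ to a vortex of ring $j'$, and take this vortex as the representative of that ring. Let $2s^*$ be the length of the chord. Its direction can be written as $\phi^*=\phi^0+\sigma_j\Theta(b^*)$, with $\Theta(b^*)$ in the middle half of $\Theta(\mathcal B)$.

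Fix $b'\in\mathcal B$. We follow member $b$ of the family forward with $s=s^*$, and an encounter $(\zeta',\delta',\phi',b')$ with ring $j'$ backward with $s=-s'$. Equating the two left-hand sides of (4.4) gives twelve real equations for the twelve real unknowns $(b,\zeta',\log\delta',\phi',s')$.

Lemma 4.3 applies on a neighborhood of fixed size of $(b^*,\zeta^0,\log\delta^0,\phi^*,s^*)$. There the equations differ by $O(N^{-2})$ in $C^1$ from

$$
\zeta'=\zeta^0,\qquad\log\delta'=\log\delta^0,\qquad\phi'=\phi^0+\sigma_j\Theta(b),\qquad
\zeta_j^0+s^*e^{i(\phi^0+\sigma_j\Theta(b))}=\zeta'_{j'}-s'e^{i\phi'}.
$$

The center of the neighborhood solves this system. The Jacobian there has a bounded inverse, because $|\Theta'|\asymp1$ and $s^*\asymp1$. Hence the exact equations have a locally unique solution within $O(N^{-2})$ of the center.

The parameter $b'$ enters only through the error in (4.4). The derivative of the solution with respect to $b'$ is therefore $O(N^{-3})$, and the new encounters form a family. ∎

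**4.3. The expansion.** Let $\mu_r$ be the uniform probability measure on the circle $|z|=r$, and put

$$
\mu=\mu_1-\mu_{\sqrt2}-\mu_2+\mu_{\sqrt5},\qquad L=(9/5)^{(N+1)/12}.
$$

**Theorem 4.5.** *For all large $N$, system (4.1) has a symmetric solution on an interval $[1,t_N]$, $t_N\asymp L^2$, such that*

$$
|z_a(t)|\le C\sqrt t,\qquad|z_a(t)-z_{a'}(t)|\ge cN^{-8}\sqrt t\quad(a\ne a'). \tag{4.6}
$$

*Moreover, for every smooth $\varphi$,*

$$
\frac1N\sum_{a=1}^{6N}\sigma_a\varphi(z_a(t_N)/L)\to\int\varphi\,d\mu\qquad(N\to\infty). \tag{4.7}
$$

*Proof.* For $1\le R\le L$, define $\theta=\theta(R)$ by

$$
(1+\theta)(4+\theta)=18R^{-12/(N+1)}. \tag{4.8}
$$

It decreases from $2$ to $1$. We want the rings to follow the radii

$$
(r_1,r_2,r_3,r_4)(R)=R\,\big(1,\sqrt{1+\theta},\,2,\sqrt{4+\theta}\big).
$$

Put $M_j^*(R)=\sum_{k\le j}\sigma_kr_k(R)^2$. Then $M_4^*=0$ and $|dM_j^*/dR|\le CR$. Let $R_n=(1+\kappa N^{-8})^n$, with a small constant $\kappa>0$ fixed below.

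*Step 1: the itinerary.* We start with the constant family $\zeta_k=r_k(1)$, $\delta=N^{-8}$, $\phi=0$ of encounters with ring 1. The rings are visited in the periodic order $1,2,3,4,3,2,1,\dots$. Family $n+1$ is obtained by applying Lemma 4.4 to family $n$, with lengths measured in units of $R_n$ and times in units of $R_n^2$.

Between two consecutive midpoints, we assign the dipole to the ring that it encounters. Define

$$
M_j=\sum_{k\le j}\sigma_k|z_k|^2+\begin{cases}|z_+|^2-|z_-|^2&\text{if the dipole is assigned to a ring }\le j,\\0&\text{otherwise.}\end{cases}
$$

The quantity $M_4$ is conserved. For $j\le3$, we use

$$
\frac d{dt}\,\sigma_a|z_a|^2=2\sum_{a'\neq a}\sigma_a\sigma_{a'}\operatorname{Im}\frac{z_a}{z_a-z_{a'}}.
$$

Interactions among the orbits counted in $M_j$ cancel. For any other orbit, with representative $z'$, we have $|z_a/z'|\le1-c$, and the fractions add up to $Nz_a^N/(z_a^N-z'^N)$. Hence $\dot M_j=O(e^{-cN})$.

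In addition, $M_j$ jumps at the midpoint of each flight across gap $j$. Since $|z_+|^2-|z_-|^2=-2\operatorname{Re}(\bar z_+p)-|p|^2$, the jump has size $(1+o(1))\,\delta\,|z_j|$. The choice in Lemma 4.4 determines its sign. We take it opposite to the sign of $M_j-M_j^*(R_n)$ for one arbitrary member of family $n$.

We claim that, as long as $R_n\le L$, all members of family $n$ satisfy

$$
|M_j-M_j^*(R_n)|\le N^{-3/2}R_n^2\quad(1\le j\le4),\qquad\tfrac12\le\frac{\delta}{N^{-8}R_n}\le2. \tag{4.9}
$$

This implies $|\zeta_k|=r_k(R_n)(1+O(N^{-3/2}))$. Thus (A) holds with fixed constants, and the construction can be continued. For $n=0$, the errors in $M_j$ are $O(N^{-8})$. Assume (4.9) up to the index $n$.

*Step 2: the radii.* Only $j\le3$ needs attention. Follow the trajectory that leads to a member of family $n+1$, and let $\mathcal E_l$ be the value of $M_j-M_j^*(R_l)$ at its $l$-th encounter. Then $|\mathcal E_{l+1}-\mathcal E_l|\le CN^{-8}R_l^2$, which settles the case $n<6$.

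Suppose that $n\ge6$ and $\mathcal E_{n+1}>N^{-3/2}R_{n+1}^2$. Then $\mathcal E_l>\frac12N^{-3/2}R_l^2$ for $n-5\le l\le n$. Within family $l$, the value of $M_j$ varies only by $O(N^{-2}R_l^2)$. So the error was positive for all members of these six families.

Two of the last six flights crossed gap $j$, and each lowered $M_j$ by at least $\frac14N^{-8}R_n^2$. All other changes of the error add up to at most $(C\kappa+o(1))N^{-8}R_n^2$. For small $\kappa$ we get $\mathcal E_{n+1}<\mathcal E_{n-5}$, which contradicts the induction hypothesis. Negative errors are excluded in the same way.

*Step 3: the width of the dipole.* With sums over the six representatives,

$$
\frac{\mathcal H}N=3\log N+\frac{N-1}2\sum_a\log|z_a|+\sum_{a<a'}\sigma_a\sigma_{a'}\log|z_a^N-z_{a'}^N|.
$$

We evaluate this at the midpoint following encounter $n$. There,

$$
\log|z_+^N-z_-^N|=\log(N|p||z_+|^{N-1})+O(N^{-7}).
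$$

For all other pairs, $\log|z_a^N-z_{a'}^N|=N\log\max(|z_a|,|z_{a'}|)+O(e^{-cN})$. The interactions of a ring with $z_+$ and $z_-$ cancel up to $O(N^{-7})$. We obtain

$$
\frac{\mathcal H}N=2\log N-\log|p|-\frac N2\log\frac{|z_2z_4|}{|z_1z_3|}-\frac12\log|z_1z_2z_3z_4|+O(N^{-7}).
$$

Insert $|z_k|=r_k(R_n)(1+O(N^{-3/2}))$. It follows that

$$
|p|\,R_n^2\,\big[(1+\theta)(4+\theta)\big]^{(N+1)/4}
$$

agrees with its value at the first midpoint up to a factor $1+O(N^{-1/2})$. By (4.8), the same is true of $|p|/R_n$. In view of (4.4), the next encounter has $\delta=(1+o(1))N^{-8}R_{n+1}$. This proves (4.9).

*Step 4: conclusion.* Choose a member of the last family with $R_n\le L$, and start the trajectory leading to it at $t=1$. Flight $l$ takes a time $\asymp N^{-8}R_l^2\asymp R_{l+1}^2-R_l^2$. Hence $t\asymp R_l^2$ during this flight, and Lemma 4.3 gives (4.6).

At the final time, the radii divided by $L$ tend to $1,\sqrt2,2,\sqrt5$. The dipoles contribute $O(N^{-8})$ to the left side of (4.7), and (4.7) follows. ∎

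## 5. The viscous flow.

We now replace the point vortices by viscous ones, following [10]. Let $\xi^\perp=(-\xi_2,\xi_1)$ and $K_0(\xi)=\xi^\perp/|\xi|^2$. The velocity associated with a vorticity $W$ is $K[W]=\frac1{2\pi}K_0*W$. Put

$$
G=\tfrac12e^{-|\xi|^2/4},\qquad\mathcal L=\Delta+\tfrac12\xi\cdot\nabla+1,\qquad\Lambda W=K[G]\cdot\nabla W+K[W]\cdot\nabla G.
$$

Then $\int G=2\pi$ and $\mathcal LG=0$. In polar coordinates $(r,\vartheta)$, let $\mathcal S_n$ be the space of Schwartz functions of the form $f_1(r)\cos n\vartheta+f_2(r)\sin n\vartheta$.

**Lemma 5.1** (cf. [10]). *For $n\ge2$, the operator $\Lambda$ has a linear right inverse on $\mathcal S_n$. It commutes with rotations and maps functions $f(r)\sin n\vartheta$ to functions $w(r)\cos n\vartheta$.*

*Proof.* Let $W=\Delta\Psi$ and $k(r)=(1-e^{-r^2/4})/r^2$. Then $\Lambda W=\partial_\vartheta(kW+\frac12G\Psi)$. So we have to solve

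$$
\Delta\Psi+\mathcal V\Psi=g/k,\qquad \mathcal V=G/(2k),
$$

for a given $g\in\mathcal S_n$. With $s=r^2/4$, we have $r^2\mathcal V=4s^2/(e^s-1)\le16/5$, because $s+s^2/2+s^3/6\ge\frac54s^2$.

On the angular mode $n$, it holds that $\int|\nabla\Psi|^2\ge4\int\Psi^2/r^2$. The Lax-Milgram lemma therefore gives a unique solution in this mode with $\nabla\Psi\in L^2$. By interior regularity, $\Psi$ and its derivatives grow at most polynomially. Hence $W=g/k-\mathcal V\Psi\in\mathcal S_n$. The symmetry statements follow from uniqueness. ∎

**Theorem 5.2.** *There are absolute constants $n_0,n_1$ with the following property. Let $N$ be large, $\alpha\in[1,3]$, $\Gamma=\alpha N^{n_0}$ and $t_*=t_N/\Gamma$. Then there are smooth $w,p,f$ on $\mathbb R^2\times(-\infty,t_*]$, supported in $\{\Gamma t\ge1,\ |x|\le C\sqrt{\Gamma t}\}$, with*

$$
\mathcal N(w)+\nabla p=f,\qquad\operatorname{div}w=0,
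$$

$$
\|f\|_{L^{4/3}(\{\Gamma t\le2\})}\le N^{n_1},\qquad\|f\|_{L^{4/3}(\{\Gamma t\ge2\})}\le1/N. \tag{5.1}
$$

*The field $w(t_*)\in L^2$ depends continuously on $\alpha$. For smooth $\varphi$, uniformly in $\alpha$,*

$$
\frac1{2\pi N\Gamma}\int\varphi(x/L)\operatorname{curl}w(x,t_*)\,dx\to\int\varphi\,d\mu\qquad(N\to\infty). \tag{5.2}
$$

*Proof.* Put $\varepsilon=\Gamma^{-1/2}$. In Steps 1 to 3, the exponents in bounds of the form $N^C$ do not depend on $n_0$.

*Step 1: the ansatz.* Take the solution of Theorem 4.5. For $1\le\Gamma t\le t_N$, set

$$
\omega(x,t)=\frac\Gamma t\sum_a\sigma_aW_a(\xi_a,t),\qquad\xi_a=\frac{x-z_a(\Gamma t)}{\sqrt t},\qquad v=K[\omega].
$$

Using (4.1), we find $\operatorname{curl}\mathcal N(v)=\Gamma t^{-2}\sum_a\sigma_a\mathcal R_a(\xi_a,t)$, where

$$
\mathcal R_a=(t\partial_t-\mathcal L)W_a+\operatorname{div}\big((\sigma_a\varepsilon^{-2}K[W_a]+U_a)W_a\big),
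$$

$$
U_a(\xi)=\varepsilon^{-2}\sum_{a'\ne a}\sigma_{a'}\big(K[W_{a'}](\xi+d_{aa'}/\varepsilon)-K_0(d_{aa'}/\varepsilon)\big),\qquad d_{aa'}=\frac{(z_a-z_{a'})(\Gamma t)}{\sqrt{\Gamma t}}.
$$

By (4.6) and (4.1), we have $cN^{-8}\le|d_{aa'}|\le C$ and $|(t\partial_t)^ld_{aa'}|\le N^C$ for $l\le2$.

Fix $a$. Let $\Phi_n$ be the term of degree $n$ in the Taylor series of $\xi\mapsto\sum_{a'\ne a}\sigma_{a'}\log|d_{aa'}+\xi|$. It is a harmonic polynomial, and $\nabla^\perp\Phi_n\cdot\nabla G=\frac12G\,\partial_\vartheta\Phi_n\in\mathcal S_n$. We take

$$
W_a=G+\varepsilon^2G_2+\varepsilon^3G_3+\varepsilon^4G_4,
$$

where the correctors are defined through Lemma 5.1 by

$$
\begin{aligned}
-\sigma_a\Lambda G_n&=\nabla^\perp\Phi_n\cdot\nabla G\qquad(n=2,3),\\
-\sigma_a\Lambda G_4&=\nabla^\perp\Phi_4\cdot\nabla G+(t\partial_t-\mathcal L)G_2+(\sigma_aK[G_2]+\nabla^\perp\Phi_2)\cdot\nabla G_2 .
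\end{aligned}
$$

The last equation is solvable. Indeed, $\Phi_2$, $G_2$ and the stream function of $G_2$ have a common angular factor $\cos2(\vartheta-\vartheta_0)$. The quadratic term therefore lies in $\mathcal S_4$, and the whole right side lies in $\mathcal S_2+\mathcal S_4$.

The correctors belong to a fixed finite-dimensional space of Schwartz functions. Their norms, and those of $t\partial_tG_n$, are at most $N^C$. The vorticity $\omega$ has integral zero and is invariant under rotation through $2\pi/N$.

*Step 2: the residual.* We claim that

$$
|U_a-\nabla^\perp(\Phi_2+\varepsilon\Phi_3+\varepsilon^2\Phi_4)|\le N^C\varepsilon^3(1+|\xi|)^8. \tag{5.3}
$$

Consider the contribution of one $a'$, and write $d=d_{aa'}$. The moments of order zero and one of the correctors vanish, so

$$
|K[W_{a'}](\eta)-K_0(\eta)|\le C|\eta|^{-5}+N^C\varepsilon^2|\eta|^{-3}.
$$

If $\varepsilon|\xi|\le|d|/2$, we may thus replace $K[W_{a'}]$ by $K_0$ with an error $N^C\varepsilon^3$. The claim then follows from Taylor's formula for $\varepsilon^{-1}(K_0(d+\varepsilon\xi)-K_0(d))$. If $\varepsilon|\xi|>|d|/2$, every term is at most $N^C\varepsilon^{-2}(1+|\xi|)^3$, while $1\le N^C(\varepsilon|\xi|)^5$. This proves (5.3).

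Since $K[G]\cdot\nabla G=0$, the choice of the correctors removes all terms of order less than $\varepsilon^3$ from $\mathcal R_a$. The remaining transport terms are in divergence form. So is $(t\partial_t-\mathcal L)(\varepsilon^3G_3+\varepsilon^4G_4)$, because a Schwartz function with integral zero is the divergence of a Schwartz field. Thus

$$
\mathcal R_a=\operatorname{div}F_a,\qquad|F_a|\le C_lN^C\varepsilon^3(1+|\xi|)^{-l}\quad\text{for every }l.
$$

The force $f_0=\Gamma t^{-3/2}\sum_a\sigma_aF_a^\perp(\xi_a,t)$ satisfies $\operatorname{curl}f_0=\operatorname{curl}\mathcal N(v)$ and

$$
t^{3/4}|f_0(t)|_{4/3}\le N^C\varepsilon. \tag{5.4}
$$

*Step 3: localization.* Choose a constant $\varrho$ with $|z_a(t)|\le\varrho\sqrt t/8$. Let $\chi_0$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

$$
\chi=\chi_0\Big(\frac{|x|}{\varrho\sqrt{\Gamma t}}\Big),\qquad\psi=\frac1{2\pi}\log|\cdot|*\omega,\qquad\tilde v=\nabla^\perp(\chi\psi).
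$$

The bounds (4.6), the construction, and the left side of (5.4) are invariant under parabolic scaling. It therefore suffices to estimate at $\Gamma t=1$.

Split $\omega=\omega'+\omega''$ with $\omega'=\chi(4x,t)\,\omega$. For $|x|\ge\varrho/4$, we have $|\xi_a|\ge|x|/(2\varepsilon)$. By the rapid decay of the profiles, $f_0$ is bounded there by $N^C\varepsilon^3|x|^{-4}$. The same holds for $\omega''$, $\omega''_t$ and their space derivatives up to order four.

The part $\omega'$ is supported in $|x|\le\varrho/2$ and has integral $-\int\omega''$. By symmetry, its multipole moments of orders $1,\dots,N-1$ vanish. Also, $|\omega'|_1+|\omega'_t|_1\le N^C\Gamma^3$. On the annulus $\varrho\le|x|\le2\varrho$, the functions $\psi$, $\psi_t$ and their space derivatives up to order four are therefore bounded by

$$
N^C(\varepsilon^3+\Gamma^32^{-N})\le2N^C\varepsilon^3
$$

for large $N$.

The function $g=\operatorname{curl}(\mathcal N(\tilde v)-\chi f_0)$ is supported in this annulus and has integral zero. Since $|\chi_t|\le C\Gamma$, it satisfies $|g|\le N^C\varepsilon$. Bogovskii's right inverse of the divergence gives $g=\operatorname{div}F$, with $F$ smooth, supported in $|x|\le3\varrho$, and $|F|_{4/3}\le N^C\varepsilon$.

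Then $\tilde f=\chi f_0+F^\perp$ satisfies (5.4). The field $\tilde f-\mathcal N(\tilde v)$ is curl-free and supported in a disc. Hence it is the gradient of a function supported in that disc.

*Step 4: conclusion.* Integrating (5.4) gives

$$
\|\tilde f\|_{4/3}\le N^C\varepsilon(\log t_N)^{3/4},\qquad\log t_N\asymp N.
$$

We fix $n_0$ so large that $N^C\varepsilon\le N^{-2}$ for the finitely many exponents $C$ used above. With $\eta=1-\chi_0(\Gamma t)$, we set

$$
w=\eta\tilde v,\qquad f=\eta\tilde f+\eta_t\tilde v+(\eta^2-\eta)(\tilde v\cdot\nabla)\tilde v .
$$

The last two terms of $f$ are supported in $\{1\le\Gamma t\le2,\ |x|\le C\}$ and are bounded by a fixed power of $N$. This proves (5.1). Continuity in $\alpha$ is clear from the formulas.

At $t=t_*$, the correctors and the cutoff contribute $o(1)$ to the left side of (5.2). The Gaussians have width $\sqrt{t_*}\le C\varepsilon L$. Hence (5.2) follows from (4.7). ∎

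## 6. Controllability and local optimality.

**6.1. Steering by small controls.** To insert these flows into the reference state, we first bring the latter to rest in small discs.

**Lemma 6.1.** *Let finitely many distinct points $x_k\in\Omega$ be given. For small $r>0$ there is $h_r\in L^2(Q)^2$ such that $y_{\bar u+h_r}=0$ on the cylinders $B_r(x_k)\times[T-r^2,T]$. Both $h_r$ and $y_{\bar u+h_r}-\bar y$ vanish outside the cylinders $B_{2r}(x_k)\times[T-2r^2,T]$, and $\|h_r\|_{4/3}\to0$ as $r\to0$.*

*Proof.* It suffices to treat one point. By two-dimensional regularity theory [17, Chapter III], $\bar y_t$ and $\nabla^2\bar y$ are square integrable on $\Omega\times(T/2,T)$. Together with $\bar y\in C([0,T];H)$, this shows that

$$
y^r(x,t)=r\bar y(x_k+rx,T+r^2t)
$$

tends to zero in $H^{2,1}(Z)$, where $Z=B_2\times(-2,0)$.

Write $y^r=\nabla^\perp\psi$, where $\psi(t)$ has mean zero on $B_2$. Let $\chi$ be smooth, equal to one on $B_1\times[-1,0]$ and to zero near the parabolic boundary of $Z$. Then $\tilde y^r=\nabla^\perp((1-\chi)\psi)$ tends to zero in $H^{2,1}(Z)$ as well. Thus $\mathcal N(\tilde y^r)-\mathcal N(y^r)\to0$ in $L^2(Z)$. Scaling this difference back defines $h_r$ and leaves its $L^{4/3}$-norm unchanged. ∎

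We can now prove the main result.

**Theorem 6.2.** *There is an absolute constant $\beta_0$ with the following property. Let $\beta>\beta_0$, $y_0\in H$, $\bar u\in L^2(Q)^2$, $m\ge1$, $y_d\in\mathbb R^m$ and $\rho>0$ be given, and let $\Omega_c\subset\Omega$ be open and nonempty. Then there is $h\in L^2(Q)^2$ with*

$$
I_\beta(h)\le\rho\qquad\text{and}\qquad\Pi y_{\bar u+h}(T)=y_d.
$$

*Both $h$ and $y_{\bar u+h}-\bar y$ vanish outside $\Omega_c\times[T-\rho,T]$. If $y_0=0$ and $\bar u=0$, then $h$ and the state are smooth.*

*Proof.* Consider

$$
g(x)=(\Delta\operatorname{curl}e_i(x))_{i=1}^m=-(\lambda_i\operatorname{curl}e_i(x))_{i=1}^m.
$$

Its values on $\Omega_c$ span $\mathbb R^m$. Indeed, suppose that $c\cdot g=0$ on $\Omega_c$, and put $e=\sum c_i\lambda_ie_i\in V$. The function $\operatorname{curl}e$ is a sum of solutions of Helmholtz equations. It is therefore analytic and vanishes throughout $\Omega$. Since $|\nabla e|_2=|\operatorname{curl}e|_2$, we get $c=0$.

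Choose $x_1,\dots,x_m\in\Omega_c$ such that the matrix $\mathcal G$ with columns $g(x_k)$ is invertible. Choose further points $x_k'\ne x_k$ close to $x_k$, so that all $2m$ points are distinct. Apply Lemma 6.1 at these points. We take $r$ so small that $\|h_r\|_{4/3}^{4/3}\le\rho/2$ and the larger cylinders are disjoint and lie in $\Omega_c\times[T-\rho,T]$.

Near these points we write $e_i=\nabla^\perp\psi_i$. The measure $\mu$ is radial, with

$$
\int d\mu=\int|x|^2d\mu=0,\qquad\int|x|^4d\mu=6.
$$

The expansion of circular means gives

$$
g_\ell(x):=\frac{32}{3\ell^4}\Big(\int\psi_i(x+\ell x')\,d\mu(x')\Big)_{i=1}^m\to g(x)\qquad(\ell\to0).
$$

Fix a small $\ell\le1$ and put $\lambda=L/\ell$. At $x_k$ we place the field

$$
\lambda w\big(\lambda(x-x_k),\,t_*+\lambda^2(t-T)\big),
$$

with $w$ from Theorem 5.2 and a parameter $\alpha_k\in[1,3]$. At $x_k'$ we place the mirror image of such a field, with parameter $2$. The reflection changes the sign of the limit in (5.2).

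These fields have radius at most $C\ell$ and vanish for $t\le T-C\ell^2$. For small $\ell$, they are thus supported in the cylinders on which $y_{\bar u+h_r}$ vanishes. Adding them to $y_{\bar u+h_r}$ gives the state of $\bar u+h$, where $h$ is the sum of $h_r$ and the $2m$ rescaled forces.

Integration by parts and (5.2) yield, as $N\to\infty$ and uniformly in $\alpha\in[1,3]^m$,

$$
\Pi y_{\bar u+h}(T)=\Pi y_{\bar u+h_r}(T)-\frac{3\pi}{16}\ell^4N^{n_0+1}\Big(\sum_k\big(\alpha_kg_\ell(x_k)-2g_\ell(x_k')\big)+o(1)\Big).
$$

We divide by the large factor and apply $\mathcal G^{-1}$. The equation $\Pi y_{\bar u+h}(T)=y_d$ takes the form

$$
\alpha=(2,\dots,2)+E(\alpha)
$$

with a continuous map $E$. If first $|x_k-x_k'|$, then $\ell$, and then $1/N$ are chosen small enough, all components of $E$ are bounded by one. Brouwer's theorem provides a solution $\alpha\in[1,3]^m$.

It remains to estimate $h$. Let $Q_0$ be the union of the rescaled starting regions $\{1\le\Gamma t\le2,\ |x|\le C\}$. Its measure is at most $cL^{-4}$. By (5.1) and scale invariance,

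$$
\|h\|_{L^{4/3}(Q\setminus Q_0)}\le\|h_r\|_{4/3}+2m/N,\qquad\|h\|_{4/3}\le cN^{n_1}.
$$

On $Q_0$ we distinguish the cases $|h|\le L$ and $|h|>L$. This gives

$$
I_\beta(h)\le\big(\|h_r\|_{4/3}+2m/N\big)^{4/3}+cL^{4/3-4}+c\,N^{4n_1/3}(\log L)^{-\beta}.
$$

Recall that $\log L\asymp N$. If $\beta>\beta_0:=4n_1/3$, the right side is less than $\rho$ for large $N$. Finally, $h_r=0$ if $\bar y=0$, which gives the last statement. ∎

**Corollary 6.3.** *Let $1\le q\le2$ and $\rho>0$. The set*

$$
\{\Pi y_u(T):\ u\in L^2(Q)^2,\ \|u-\bar u\|_q\le\rho\}
$$

*is bounded if $q\ge4/3$, and it equals $\mathbb R^m$ if $q<4/3$. In the second case, the associated states are unbounded in $L^2(Q)^2$. The statements of the second case also hold on $\{I_\beta(u-\bar u)\le\rho\}$ for $\beta>\beta_0$.*

*Proof.* Boundedness follows from (2.2). The other statements follow from Theorem 6.2, (2.3) and (3.1). ∎

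**6.2. The optimal control problem.** We call a control *locally optimal in $L^q$* if it minimizes the objective among all square integrable controls in some $L^q$-neighborhood.

**Theorem 6.4.** *Assume that the state of $u=0$ does not satisfy $\Pi y(T)=y_d$. If $4/3\le q\le2$, then $\inf J_q>0$. If $1\le q<4/3$, then $\inf J_q=0$, and no control is locally optimal in $L^q$.*

*Proof.* For $q\ge4/3$, Theorem 3.2 with $\beta=0$ shows that the tracking term stays away from zero when $\|u\|_q$ is small. This gives the first claim.

Let $q<4/3$. Corollary 6.3 with reference control $0$ shows that $J_q$ takes arbitrarily small values in every neighborhood of $0$, while $J_q(0)>0$. Now let $\bar u\ne0$ and $0<s<1$. The same corollary gives a control $u$ with

$$
\Pi y_u(T)=y_d,\qquad\|u-(1-s)\bar u\|_q<s\|\bar u\|_q.
$$

Then $J_q(u)<J_q(\bar u)$ and $\|u-\bar u\|_q<2s\|\bar u\|_q$. Since $s$ is arbitrary, $\bar u$ is not locally optimal. ∎

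**Remark 6.5.** Second-order conditions do not detect the threshold. Take $y_0=0$ and

$$
J(u)=\frac\gamma2\|u\|_q^2-\frac12|\Pi y_u(T)|^2.
$$

The first variation at $0$ vanishes. The second variation is $\gamma\|h\|_q^2-|\Pi z(T)|^2$, where $z$ solves the Stokes system with force $h$. Since $|\Pi z(T)|\le c\|h\|_1$, it is coercive in $L^q$ for every $q\in[1,2]$, once $\gamma$ is large.

For $q\ge4/3$ and large $\gamma$, estimate (2.2) shows that $0$ is a global minimizer with quadratic growth. For $q<4/3$ and every $\gamma$, the functional is unbounded below in each $L^q$-neighborhood of $0$.

**Remark 6.6.** In [18], the $L^2$ control cost keeps all competitive controls bounded in $L^2$, so the sufficiency results proved there are not affected. By Lemma 3.1, the perturbations in Theorem 6.2 must be unbounded in $L^{4/3}$ as $\rho\to0$, unless $y_d=\Pi\bar y(T)$. We have not optimized $\beta_0$, and the range $1/3\le\beta\le\beta_0$ remains open.
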